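# How much must a calibration test exclude?

Claude

*Autonomous unpublished manuscript*

**Abstract** Feinberg and Lambert (2015) make calibration non-manipulable by adding a hurdle that excludes a category I set of distributions. We determine how little such a test can exclude. We allow any Borel hurdle and countably many unweighted checking rules, each judged separately at any rate of convergence that a fair coin attains. Fix a reference distribution with forecasts bounded away from 0 and 1. Suppose the hurdle must be cleared, along all its realizations, by every distribution whose forecasts stay at least $a_t$ away from the reference, where $a_t$ is small and nonincreasing. A non-manipulable test of this kind exists if and only if $\sqrt t\,a_t$ is unbounded. A likelihood test needs only $\sum_t a_t^2=\infty$. We also find the exact threshold in the Bayesian setting where the true forecasts are $1/2\pm a_t$ with independent fair signs. It lies at the order $1/\sqrt{t\log\log t}$, again short of likelihood.

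**Keywords** Testing forecasters · Calibration test · Likelihood test · Manipulation

## 1 Introduction

A weather forecaster announces every day the probability of rain on the next, and a tester wants to know whether she is informed of the true process. He may select some days by a checking rule and compare the frequency of rain on those days with her average forecast. Foster and Vohra (1998) showed that a forecaster who knows nothing can randomize so as to be calibrated on every realization. Lehrer (2001) and Sandroni et al. (2003) extended this to countable families of checking rules, and Vovk and Shafer (2005) to betting tests. Shmaya (2008) proved that any Borel prequential test is manipulable if it passes all informed forecasters.

A prequential tester must therefore sacrifice some informed forecasters. Olszewski and Sandroni (2009) sacrifice those who predict within a fixed interval, and V'yugin (2008) shows that forecasts with a fixed spacing cannot always be calibrated. The likelihood test of Stewart (2011) sacrifices only those whose squared differences from a reference forecast are summable, a category I set. Pomatto (2021) shows that likelihood-ratio tests are optimal in a related framework. Feinberg and Lambert (2015) obtain a category I exceptional set with calibration, by adding a hurdle to the standard test. Their result suggests that calibration, suitably adjusted, may do as well as likelihood. We show that it falls short, and by exactly how much.

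For an example, let the reference predict a 50% chance of rain every day. The tester is willing to sacrifice forecasters who come within $a_t$ of 50% on some day $t$, but no others. How quickly may this band shrink? Likelihood works exactly when $\sum_t a_t^2=\infty$. Limiting frequencies cannot see a vanishing bias (cf. van Lambalgen 1987), so we strengthen calibration by letting the tester prescribe a rate of convergence. He may use any rate that a fair coin attains, however irregular and however close to the law of the iterated logarithm. He may also use countably many checking rules and any hurdle, provided that the distributions he keeps clear the hurdle along all their realizations. For nonincreasing $a_t$, we prove that he can prevent manipulation exactly when $\sqrt t\,a_t$ is unbounded. Thus for $a_t=c/\sqrt t$ likelihood exposes the uninformed forecaster, while all these calibration tests can be manipulated.

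The main work is the lower bound. Moving forecasts out of the band adds a bias of order $\sqrt n$ to the error over $n$ days. This is only a constant number of standard deviations, but it makes large errors more likely by an unbounded factor, which a well-chosen rate can detect. The forecaster must therefore choose the side of the band strategically. We let her protect, each day, the rule whose error is largest relative to the *fourth root* of its number of checks, with a fixed weight for each rule. Correcting the currently worst error is a familiar idea (Blackwell 1956; Foster 1999; see also Gupta and Ramdas 2022). What we add is that this priority keeps the Gaussian tail of every rule's error intact up to a constant factor. Countably many rules can then be satisfied at once, at all permitted rates.

We first verify that the permitted rates do not harm an informed forecaster. Next we construct a non-manipulable test, with a category I exceptional set, for every band above the threshold. We then prove the lower bound in a stronger form, which needs no reference distribution: the set excluded by a non-manipulable calibration test must meet the distributions on every grid of forecasts of mesh $O(1/\sqrt t)$. We end with the Bayesian setting. For the prior that puts the true forecasts at $1/2\pm a_t$ with independent fair signs, a hurdle can restrict the forecaster's choice of side. We show that this lowers the threshold by a factor of order $\sqrt{\log\log t}$ and no more.

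## 2 Definitions

Let $\Omega=\{0,1\}^{\mathbb N}$, and give the set $\Delta(\Omega)$ of Borel probability distributions the weak* topology. For $\lambda\in\Delta(\Omega)$, the *forecast* $\lambda_t(\omega)$ is the probability of $\omega_t=1$ given the history $\omega^{t-1}$. We set it to $1/2$ after null histories. The *play* of $\lambda$ along $\omega$ is the sequence $(\lambda_t(\omega),\omega_t)_{t\ge1}$.

A *Borel prequential test* is a Borel map $T:\Delta(\Omega)\times\Omega\to\{\text{PASS},\text{FAIL}\}$ that depends only on the play. By convention it fails $\lambda$ if $\lambda(\omega^t)=0$ for some $t$. It *passes the informed forecaster* on $\mu$ if $T(\mu,\omega)=\text{PASS}$ for $\mu$-almost all $\omega$. It is *manipulable* if for every $\epsilon>0$ some mixed strategy $\eta\in\Delta(\Delta(\Omega))$ passes with $\eta$-probability at least $1-\epsilon$ at every $\omega$.

A *checking rule* $B$ assigns to each period a value $B_t\in\{0,1\}$, as a Borel function of the past play and the current forecast. Its *count* and *error* along a play $(p_t,\omega_t)$ are
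$$N_t=\sum_{s\le t}B_s,\qquad S_t=\sum_{s\le t}B_s(\omega_s-p_s).$$
Let $W_n$ be the number of heads in $n$ fair tosses, minus $n/2$. A *tolerance* is a function $f:\mathbb N\to[0,\infty]$ such that, almost surely, $|W_n|\le f(n)$ for all large $n$. No regularity is assumed. A play meets the *calibration condition* $(B,f)$ if $N_t$ is bounded or $|S_t|\le f(N_t)$ for all large $t$. If $f$ were not a tolerance, the condition with $B\equiv1$ would fail an informed forecaster of a fair coin.

A *calibration test* consists of a Borel set of plays, called the *hurdle*, and countably many calibration conditions. Subject to the convention above, a play passes if it lies in the hurdle and meets all the conditions. The test *admits* $\mu$ if the play of $\mu$ lies in the hurdle for every $\omega$ in the support of $\mu$.

The reference calibration test of Feinberg and Lambert is an example. Its hurdle is that the forecasts approach the reference infinitely often, and its tolerances are $f(n)=n/k$ for $k\in\mathbb N$. It admits their set $\mathcal D_\nu$, which is likewise defined by a requirement on every realization.

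A *band* is a pair $(\nu,a)$, where $\nu\in\Delta(\Omega)$ has all its forecasts in some interval $[\delta,1-\delta]$, and $\delta>a_1\ge a_2\ge\dots>0$. The distributions that avoid the band form the set
$$\mathcal D(\nu,a)=\{\mu : |\mu_t(\omega)-\nu_t(\omega)|\ge a_t\text{ for all }t\text{ and all }\omega\text{ in the support of }\mu\}.$$

Put $\epsilon_t=1/(4t^2)$. A *grid* $\Gamma$ with constant $C\ge1$ assigns a finite set $\Gamma(h)\subset(0,1)$ to each history $h$ of length $t-1$. Its smallest point is at most $\epsilon_t$, its largest is at least $1-\epsilon_t$, and neighboring points are at most $C/\sqrt t$ apart. Let $\mathcal D(\Gamma)$ be the set of $\mu$ with $\mu_t(\omega)\in\Gamma(\omega^{t-1})$ for all $t$ and $\omega$.

We use three known facts. First, let $\bar\Phi$ be the standard normal tail and $g(x)=x^{-1}e^{-x^2/2}$. Integrating the inequality $e^{-v^2/2}\le e^{-uv+u^2/2}$ over $v\ge z$ gives
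$$\bar\Phi(z)\le u^{-1}e^{-uz+u^2/2}\qquad(z\in\mathbb R,\ u>0).\tag{1}$$
For $x\ge1$ we have $\bar\Phi(x)\le g(x)\le K\bar\Phi(x)$. Throughout, $K$ denotes a constant that may change from line to line.

Second, suppose that outcomes have conditional probabilities $r_t$ and that $B_t\in\{0,1\}$ is predictable. For $M_t=\sum_{s\le t}B_s(\omega_s-r_s)$,
$$\Pr(\exists t: N_t\le n,\ M_t\ge z)\le
\begin{cases}e^{-2z^2/n}&\text{for }z\ge0,\\ 6\,\bar\Phi(2z/\sqrt n)&\text{for all }z.\end{cases}\tag{2}$$
These are the maximal inequalities of Hoeffding (1963) and Pinelis (2006, Corollary 2.2 and Theorem 3.1), applied to the martingale indexed by the checked periods. They also hold for $-M$, and conditionally from a stopping time onward.

Third, a Borel prequential test that passes the informed forecaster on every $\mu$ is manipulable (Shmaya 2008). We use this in the following form.

**Reduction.** Let $T$ be a Borel prequential test. Let $\Psi:\Delta(\Omega)\to\Delta(\Omega)$ be a Borel map such that the play of $\Psi(\mu)$ along $\omega$ depends only on the play of $\mu$ along $\omega$. If for every $\mu$ we have $T(\Psi(\mu),\omega)=\text{PASS}$ for $\mu$-almost all $\omega$, then $T$ is manipulable.

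To see this, apply Shmaya's theorem to the test $T(\Psi(\mu),\omega)$, made to fail on $\mu$-null histories. The image under $\Psi$ of a strategy that manipulates this test manipulates $T$.

## 3 Results

We begin by showing that only the hurdle can fail an informed forecaster.

**Proposition 1** *A calibration test passes the informed forecaster on every distribution it admits.*

The proof rests on two lemmas, which are versions of the Kolmogorov–Erdős integral test (Erdős 1942) for irregular boundaries. The method is classical. We give the proofs because we need this particular form.

**Lemma 1** *Let $\mathcal N\subset\mathbb N$ be infinite, and let $\varphi:\mathcal N\to[1,\infty)$ tend to infinity. Suppose that $|\log(n/n')|\ge\min\{\varphi(n),\varphi(n')\}^{-2}$ for all distinct $n,n'\in\mathcal N$. If $\sum_{n\in\mathcal N}g(\varphi(n))=\infty$, then almost surely $W_n>\varphi(n)\sqrt n/2$ for infinitely many $n\in\mathcal N$.*

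*Proof* Since $\sum_{n\ge2} g(\log n)<\infty$, we may discard all $n$ with $\varphi(n)>\log n$. By Skorokhod embedding (Strassen 1967), we may assume that $2W_n=\beta(n)+O(n^{1/3})$ almost surely, for a standard Brownian motion $\beta$. Put $\psi=\varphi+1/\varphi$ and $E_n=\{\beta(n)/\sqrt n\ge\psi(n)\}$. Then $\psi$ also satisfies the separation and divergence hypotheses. By the Hewitt–Savage zero-one law, it suffices to show that infinitely many $E_n$ occur with positive probability.

Take $n\ne n'$ with $x=\psi(n)\le x'=\psi(n')$, and let $d=|\log(n/n')|$. The two normal variables have correlation $\rho=e^{-d/2}$. Their joint density is at most
$$\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{u^2+v^2}{2(1+\rho)}\Big).$$
If $\rho x'^2\le1/2$, integrating this bound gives $\Pr(E_n\cap E_{n'})\le Kg(x)g(x')$.

Otherwise $d<2\log(2x'^2)$, and we call $n'$ *near* $n$. Consider the sum of the two variables, and use $1/(1+\rho)\ge\frac12+\frac{1-\rho}4$. This gives
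$$\Pr(E_n\cap E_{n'})\le\bar\Phi\Big(\frac{x+x'}{\sqrt{2(1+\rho)}}\Big)\le g(x)\exp\Big(-\frac{x'^2-x^2}8-\frac{(1-\rho)x'^2}{16}\Big).$$
We claim that the last exponential has a sum over near $n'$ that is bounded uniformly in $n$. Note that $1-\rho\ge\min\{d,1\}/3$, and that the points with $\psi\le X$ are $X^{-2}$-separated on the logarithmic scale. There are three groups.

- The points with $x'\le2x$ and $d\le1$ contribute at most $2\sum_{k\ge1}e^{-k/192}$.
- Those with $x'\le 2x$ and $d>1$ contribute at most $Kx^2\log(8x^2)e^{-x^2/48}$.
- For $X=4x,8x,\dots$, those with $X/2<x'\le X$ contribute at most $KX^2\log(2X^2)e^{-3X^2/128}$.

The claim follows. Hence, if $\Sigma$ is a partial sum of the $\Pr(E_n)$, the corresponding double sum of the $\Pr(E_n\cap E_{n'})$ is at most $K(\Sigma+\Sigma^2)$. Since $\Sigma\to\infty$, the lemma of Kochen and Stone (1964) completes the proof. □

**Lemma 2** *For every tolerance $f$ there are even integers $n_m$ and numbers $1\le x_m\le\sqrt{n_m}/2$ with $\sum_m g(x_m)<\infty$, such that for every large $n$ some $m$ satisfies*
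$$n\le n_m\qquad\text{and}\qquad f(n)\ge x_m\sqrt{n_m}/2.$$

*Proof* Let $\varphi(n)=\min\{2f(n)/\sqrt n,\log n\}$. Almost surely, $W_n\le\varphi(n)\sqrt n/2$ for all large $n$. By the central limit theorem this forces $\varphi(n)\to\infty$. Choose $n_0\ge100$ such that $\varphi(n)\ge4$ for $n\ge n_0$.

Go through the integers $n\ge n_0$ in nondecreasing order of $\varphi(n)$. Keep $n$ unless $|\log(n/n^*)|<\varphi(n^*)^{-2}$ for some $n^*$ kept earlier. The kept set is separated as in Lemma 1, so the sum of $g(\varphi(n^*))$ over it is finite.

For the $m$th kept integer $n^*$, write $x=\varphi(n^*)$. Let $n_m$ be the least even integer not below $n^*e^{1/x^2}$, and let $x_m=x-2/x$. Then $n_m\le n^*e^{2/x^2}$, $1\le x_m\le\sqrt{n_m}/2$ and $g(x_m)\le Kg(x)$. Every $n\ge n_0$ has a kept $n^*$ with $\varphi(n)\ge x$ and $|\log(n/n^*)|<x^{-2}$. For this $n^*$ we have $n_me^{-3/x^2}\le n\le n_m$, and therefore $f(n)\ge x\sqrt n/2\ge x_m\sqrt{n_m}/2$. □

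*Proof (Proposition 1)* A violation of $(B,f)$ at a large count $n$ implies, for some $m$ with $n_m\ge n$, the event
$$\{\exists t:\ N_t\le n_m,\ |S_t|\ge x_m\sqrt{n_m}/2\}.\tag{3}$$
By the Borel–Cantelli lemma, the condition is met almost surely whenever the events (3) have summable probabilities. For an informed forecaster these probabilities are at most $12g(x_m)$, by (2). There are countably many conditions, and an admitted distribution clears the hurdle. □

Our second result is that calibration can enforce any band above the threshold. The tester applies a tight tolerance along a very sparse sequence of counts.

**Proposition 2** *Let $(\nu,a)$ be a band with $\sup_t\sqrt t\,a_t=\infty$. There is a calibration test with two checking rules that admits all of $\mathcal D(\nu,a)$ and all distributions outside a category I set. For every mixed strategy $\eta$, there are uncountably many $\mu\in\mathcal D(\nu,a)$ on which it fails the forecaster with $(\eta,\mu)$-probability 1.*

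*Proof* Choose $0=t_0<t_1<t_2<\cdots$ with $\sqrt{t_k}\,a_{t_k}\ge5k$. Let $f(n)=k\sqrt{t_k}$ for $t_{k-1}<n\le t_k$. This function is nondecreasing, and it is a tolerance by (2). One rule checks the periods with $p_t>\nu_t$, and the other those with $p_t<\nu_t$. Both have tolerance $f$. The hurdle is that, for infinitely many $k$,
$$\sum_{t\le t_k}|p_t-\nu_t|\ge5k\sqrt{t_k}.\tag{4}$$
Since $a$ is nonincreasing, the test admits $\mathcal D(\nu,a)$.

Let $U_k$ be the set of distributions that give positive probability to all histories of length $t_k$ and satisfy (4) strictly along all of them. This set is open. Fix $b\in(a_1,1/2)$. Any distribution is approximated by full-support distributions whose forecasts, from some period on, are at distance at least $b$ from $\nu_t$. Since $5k\sqrt{t_k}\le a_1t_k$, these lie in $U_k$ for all large $k$. Thus $\bigcap_n\bigcup_{k\ge n}U_k$ is a dense $G_\delta$ set, and the test admits all its members.

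Now let the outcomes follow $\nu$, and fix any pure strategy. By (2), almost surely both rules satisfy $|\sum_{t\le t_k}B_t(\omega_t-\nu_t)|\le k\sqrt{t_k}$ for all large $k$. At each such $k$ where (4) holds, one of the rules has
$$|S_{t_k}|\ge\tfrac32k\sqrt{t_k}>f(N_{t_k}).$$
If the hurdle is cleared, this happens infinitely often for one rule, whose count is then unbounded. So every pure strategy fails with $\nu$-probability 1.

Finally, draw $\mu$ by setting $\mu_t=\nu_t\pm a_t$, with signs that are fair and independent across periods. This prior has no atoms, is concentrated on $\mathcal D(\nu,a)$, and averages to $\nu$. Fubini's theorem gives the last assertion. □

We come to the main result. It shows that the growth condition in Proposition 2 cannot be weakened by any choice of hurdle, rules or tolerances.

**Proposition 3** *Let $\Gamma$ be a grid. Every calibration test that admits all of $\mathcal D(\Gamma)$ is manipulable.*

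*Proof* List the calibration conditions as $(B^j,f^j)$, $j\ge1$, repeating or adding conditions if needed. We construct a map $\Psi:\Delta(\Omega)\to\mathcal D(\Gamma)$ to which the Reduction applies.

Given $\mu$, let $q_t$ be the point of $[\epsilon_t,1-\epsilon_t]$ nearest to $\mu_t$, and let $\mu^\circ$ be the distribution with forecasts $q_t$. For every history $h$ we have $\mu(h)\le\mu^\circ(h)\prod_t(1-\epsilon_t)^{-1}$. Hence $\mu\ll\mu^\circ$.

Define the forecasts $p_t$ of $\Psi(\mu)$ recursively along each realization. Let $N^j_t$ and $S^j_t$ be the counts and errors produced by these forecasts, and put
$$Y^j_t=\frac{S^j_t}{j\,(N^j_t)^{1/4}},\qquad Y^+_t=\sup_jY^j_t,\qquad Y_t^-=\sup_j(-Y_t^j),$$
with $0/0=0$. If $Y^+_{t-1}\ge Y^-_{t-1}$, obtain $p_t$ by rounding $q_t$ up to $\Gamma(\omega^{t-1})$. Otherwise round it down. Then $|p_t-q_t|\le C/\sqrt t$, and
$$p_t<q_t\ \Rightarrow\ Y^+_{t-1}\le Y^-_{t-1},\qquad p_t>q_t\ \Rightarrow\ Y^-_{t-1}\le Y^+_{t-1}.\tag{5}$$
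The map $\Psi$ is Borel, and the play of $\Psi(\mu)$ depends only on the play of $\mu$. The key step is that rounding in this way changes the tail bound (2) only by a constant factor.

**Lemma 3** *For each $i$ there is a constant $K$, depending only on $i$ and $C$, such that for all even $n$ and all $1\le x\le\sqrt n/2$,*
$$\mu^\circ\big(\exists t:\ N^i_t\le n,\ |S^i_t|\ge x\sqrt n/2\big)\le Kg(x).$$

*Proof (Lemma 3)* Since (5) is symmetric, it is enough to treat positive errors. We drop the superscript $i$, and put $y=x\sqrt n/2$ and $\theta=2x/\sqrt n\le1$. Thus $\theta y=x^2$ and $\theta^2n=4x^2$. Note that $p_t$ and all the $B^j_t$ are functions of $\omega^{t-1}$.

*Step 1: A change of measure.* Let $Q$ be the distribution with forecasts
$$\tilde q_t=\frac{q_te^{\theta B_t}}{1-q_t+q_te^{\theta B_t}}\ge q_t,$$
and let $\kappa_t=\log\mathbb E_{\mu^\circ}[e^{\theta B_t(\omega_t-q_t)}\mid\omega^{t-1}]$. Hoeffding's lemma and the convexity of $\kappa_t$ in $\theta$ give
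$$\kappa_t\le\theta^2B_t/8,\qquad\kappa_t\le\theta B_t(\tilde q_t-q_t).$$
The likelihood ratio $L_t=Q(\omega^t)/\mu^\circ(\omega^t)$ satisfies $\log L_t=\sum_{s\le t}[\theta B_s(\omega_s-q_s)-\kappa_s]$. Hence
$$X_t:=e^{\theta S_t-\theta^2N_t/8}=L_te^{G_t},\qquad G_t=\sum_{s\le t}\big[\theta B_s(q_s-p_s)+\kappa_s-\theta^2B_s/8\big].\tag{6}$$
The increment of $G$ in period $t$ is at most $d_t=\theta B_t(q_t-p_t)^+$, and $d_t\le\theta C/\sqrt t\le C$.

The processes $M^j_t=\sum_{s\le t}B^j_s(\omega_s-\tilde q_s)$ are $Q$-martingales. We have $\tilde q_s\ge q_s$, and the sum of $C/\sqrt s$ over any $N$ periods is at most $2C\sqrt N$. Therefore
$$S^j_t\ge M^j_t-2C\sqrt{N^j_t}\qquad\text{for all }j.\tag{7}$$
For rule $i$ itself we have $\log L_t\ge\theta M_t$, so (6) gives
$$\theta S_t\ge\theta M_t+G_t+\theta^2N_t/8.\tag{8}$$

*Step 2: Harmful roundings are rare under $Q$.* Call period $t$ *adverse* if $d_t>0$. Call an adverse period *active* if $G_{t-1}\ge-\theta^2N_{t-1}/16$. For $l\ge0$ let
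$$Z_l=\sup_j\ \max_{t\le2^l}\ \frac{|M^j_t|}{j\,(2^lN^j_t)^{1/4}}.$$
Apply (2) to each $j$ and each range $2^{l-r-1}<N^j_t\le2^{l-r}$. For $z\ge1$ this gives
$$Q(Z_l>z)\le\sum_{j\ge1}\sum_{r\ge0}2e^{-z^2j^22^{r/2}}\le Ke^{-z^2}.\tag{9}$$

Let $t\in(2^{l-1},2^l]$ be active, and suppose $N=N_{t-1}\ge1$. By (5) and (7),
$$\frac{S_{t-1}}{iN^{1/4}}\le Y^-_{t-1}\le2^{l/4}(Z_l+2C).$$
By (8) and the definition of an active period,
$$S_{t-1}\ge\theta N/16-iN^{1/4}2^{l/4}Z_l.$$
Together these imply
$$N\le\big(32i(Z_l+C)\big)^{4/3}\theta^{-4/3}2^{l/3}.$$
Distinct checked periods have distinct values of $N_{t-1}$. So the number of active periods in $(2^{l-1},2^l]$ is at most one plus this bound. It is also at most $2^l$.

Each of these periods has $d_t\le\sqrt2\,C\theta2^{-l/2}$. Use the first count when $\theta^22^l\ge1$ and the second otherwise. The sum $R_l$ of $d_t$ over these periods then satisfies
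$$R_l\le Kw_l(Z_l+C)^{4/3},\qquad w_l=\min\{(\theta^22^l)^{1/2},\ (\theta^22^l)^{-1/6}\}.$$
Let $R=\sum_lR_l$, and let $R'$ be the sum over those $l$ with $2^l>n/2$. The weights $w_l$ have a total bounded by an absolute constant. The weights occurring in $R'$ have $\theta^22^l>2x^2$, so their total is at most $Kx^{-1/3}$.

By (9), for each $c$ the expectations $\mathbb E_Q\exp(c(Z_l+C)^{4/3})$ are bounded uniformly in $l$, $\theta$ and $\mu$. Jensen's inequality, applied with the normalized weights, now yields
$$\mathbb E_Qe^{2R}\le K,\qquad\mathbb E_Qe^{x^{1/3}R'}\le K.\tag{10}$$

If no adverse period up to $t$ is inactive, then $G_t\le R$. If $u$ is the last inactive adverse period up to $t$, then
$$G_t\le C+R-\theta^2N_{u-1}/16.\tag{11}$$
In either case $G_t\le C+R$. By (6) and (10), every bounded stopping time $\sigma$ therefore satisfies
$$\mathbb E_{\mu^\circ}X_\sigma=\mathbb E_Qe^{G_\sigma}\le K.\tag{12}$$

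*Step 3: The sharp tail.* Inequality (12) already gives the bound $Ke^{-x^2/2}$. It remains to gain the factor $1/x$. Let $\tau$ be the first $t$ with $N_t\le n$ and $S_t\ge y$, and let $\sigma$ be the first $t$ with $N_t=n/2$. Either may be infinite. Fix a horizon $\bar t$, and split the event $\{\tau\le\bar t\}$ into three parts.

The first part is where $\tau\le\sigma$. There $X_\tau\ge e^{3x^2/4}$, so by (12) its probability is at most $Ke^{-3x^2/4}$.

The second part, $F$, is where $\sigma<\tau$ and $\sum_{\sigma<t\le\tau}d_t>1$. If some adverse period in $(\sigma,\tau]$ is inactive, then (11) gives $G_\tau\le C+R-x^2/8$. Otherwise $R'>1$, because all these periods come after period $n/2$. Also $X_\tau\ge e^{x^2/2}$. By (6), (10) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mu^\circ(F)=\mathbb E_Q[L_\tau^{-1};F]&\le e^{-x^2/2}\,\mathbb E_Q\big[e^{C+R}\big(e^{-x^2/8}+\mathbb 1\{R'>1\}\big)\big]\\&\le Ke^{-x^2/2}\big(e^{-x^2/8}+e^{-x^{1/3}/2}\big).\end{aligned}$$

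The third part is where $\sigma<\tau$ and $\sum_{\sigma<t\le\tau}d_t\le1$. There the $\mu^\circ$-martingale with increments $B_t(\omega_t-q_t)$ gains at least $y-S_\sigma-1/\theta$ after $\sigma$, within $n/2$ checks. Apply (2) conditionally at $\sigma$, and then (1) with $u=x/\sqrt2$. The conditional probability of such a gain is at most
$$6\,\bar\Phi\big((y-S_\sigma-1/\theta)\sqrt{8/n}\big)\le\frac{6\sqrt2}{x}\,e^{1-3x^2/4+\theta S_\sigma}=6\sqrt2\,e\,g(x)X_\sigma .$$
By (12), applied to $\min\{\sigma,\bar t\}$, this part has probability at most $Kg(x)$.

All three bounds are at most $Kg(x)$, with $K$ independent of $\bar t$. Letting $\bar t\to\infty$ proves the lemma. □

We can now finish the proof of the proposition. Apply Lemma 2 to $f^i$. By Lemma 3, the events (3) for rule $B^i$ have summable $\mu^\circ$-probabilities. So the play of $\Psi(\mu)$ meets every calibration condition $\mu^\circ$-almost surely, and hence $\mu$-almost surely. Moreover, $\Psi(\mu)$ has full support and is admitted, so its play clears the hurdle along every realization. The Reduction shows that the test is manipulable. □

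We can now compare the two kinds of test. Part (ii) of the following corollary is essentially known (cf. Stewart 2011) and serves as the benchmark.

**Corollary 1** *Let $(\nu,a)$ be a band.*

*(i) There is a non-manipulable calibration test that admits $\mathcal D(\nu,a)$ if and only if $\sup_t\sqrt t\,a_t=\infty$.*

*(ii) There is a non-manipulable Borel prequential test that passes the informed forecaster on $\mathcal D(\nu,a)$ if and only if $\sum_ta_t^2=\infty$. When there is one, a likelihood test will do.*

*Proof* (i) Sufficiency follows from Proposition 2. If $a_t\le c/\sqrt t$, there is a grid with constant $\max\{2c,1\}$ that contains the points $\nu_t\pm a_t$ and none between them. Then $\mathcal D(\Gamma)\subset\mathcal D(\nu,a)$, and Proposition 3 applies.

(ii) We use the criterion of Kabanov et al. (1977). Suppose that every $\mu'$-null history is $\mu$-null, and consider the sum of the squared Hellinger distances between the forecasts of $\mu$ and $\mu'$. If this sum is $\mu$-almost surely finite, then $\mu\ll\mu'$. If it is $\mu$-almost surely infinite, then $\mu\perp\mu'$.

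Suppose $\sum a_t^2=\infty$, and pass $\lambda$ when $\lambda(\omega^t)/\nu(\omega^t)\to\infty$. Every $\mu\in\mathcal D(\nu,a)$ is singular to $\nu$, so the informed forecaster passes. Under $\nu$ the ratio is a nonnegative martingale, so every strategy fails almost surely.

Suppose $\sum a_t^2<\infty$. Let $\Psi(\mu)$ replace each forecast in $(\nu_t-a_t,\nu_t+a_t)$ by $\nu_t+a_t$. Then $\Psi(\mu)\in\mathcal D(\nu,a)$ and $\mu\ll\Psi(\mu)$, so the Reduction applies. □

Feinberg and Lambert extend their test to a Bayesian setting, under stronger conditions on the prior than likelihood requires. We show that some strengthening is unavoidable.

Let $1/2>a_1\ge a_2\ge\dots>0$ and $A_n=a_1+\dots+a_n$. Let $P_a$ be the prior under which $\mu$ is a product distribution with $\mu_t=1/2\pm a_t$, the signs being independent and fair. This prior averages to the fair coin. The likelihood test above therefore separates informed from uninformed forecasters whenever $\sum a_t^2=\infty$. For calibration the relevant condition is
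$$\sum_k\exp\big(-c\,2^k/A_{2^k}^2\big)=\infty\qquad\text{for every }c>0.\tag{13}$$
For example, let $a_t=t^{-1/2}(\log\log t)^{-\alpha}$ for large $t$. Then (13) holds exactly when $\alpha<1/2$, whereas $\sum a_t^2=\infty$ for every $\alpha$.

**Proposition 4** *If (13) holds, there is a calibration test that admits $P_a$-almost every $\mu$ and fails every mixed strategy with probability 1 under $P_a$. If (13) does not hold, the mixed strategy $\eta=P_a$ passes, with probability 1 under $P_a$, every calibration test that admits $P_a$-almost every $\mu$.*

*Proof* From the viewpoint of an uninformed forecaster, the outcomes are fair tosses independent of her randomization.

Suppose the series in (13) converges for some $c$. She draws $\lambda$ from $P_a$. Almost surely $\lambda$ is admitted, so it clears the hurdle along every realization. Fix such a $\lambda$ and a condition $(B,f)$, and let $M_t=\sum_{s\le t}B_s(\omega_s-1/2)$. Since $a$ is nonincreasing, $|S_t-M_t|\le A_{N_t}$.

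The function $f_0(n)=\sqrt c\,n/A_n$ is nondecreasing. By (2), the probability that $|W_n|>f_0(n)$ for some $n\in(2^k,2^{k+1}]$ is at most $2\exp(-c2^k/A_{2^k}^2)$. So $f_0$ is a tolerance, and we apply Lemma 2 to $\min\{f,f_0\}$. For a large $n$ and its index $m$,
$$A_n=\sqrt c\,n/f_0(n)\le2\sqrt{c\,n_m}/x_m.$$
A violation at count $n$ thus implies $|M_t|\ge(x_m-4\sqrt c/x_m)\sqrt{n_m}/2$ at a time when $N_t\le n_m$. By (2), and (1) with $u=x_m$, this has probability at most $12e^{4\sqrt c}g(x_m)$. These bounds are summable, so she meets every condition almost surely.

Now suppose (13) holds, and put $\gamma_k=A_{2^k}/2^{k/2}$. Choose $0\le\gamma'_k\le\gamma_k$ with $\gamma'_k\to0$ and $\sum_k\exp(-c/\gamma_k'^2)=\infty$ for all $c>0$, omitting the terms with $\gamma'_k=0$. If $\gamma_k\to0$, take $\gamma'=\gamma$. Otherwise $\gamma_{k_j}\ge b>0$ along a subsequence. In that case take $\gamma'_{k_j}=\min\{b,(\log(j+1))^{-1/4}\}$, and zero elsewhere.

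Since $g(x)\ge e^{-x^2}$ for $x\ge1$, for each $j$ the terms $g(j/\gamma'_k)$ tend to zero and have an infinite sum. We can therefore choose successive finite sets $I_1,I_2,\dots$ of indices with $0<\gamma_k'\le1/4$ such that
$$j^{-2}\le\sum_{k\in I_j}g(j/\gamma'_k)\le2j^{-2}.$$
For $k\in I_j$ put $z_k=j/\gamma'_k$ and $f(2^k)=z_k2^{k/2}/2$. Put $f=\infty$ elsewhere. By (2), $f$ is a tolerance.

The test has one rule, with tolerance $f$, which checks the periods with $p_t<1/2$. The hurdle is that $p_t=1/2\pm a_t$ for all $t$, and that the minus signs have limiting frequency $1/2$. The test admits $P_a$-almost every $\mu$.

If the hurdle is cleared, the $r$th check occurs by period $3r$ for all large $r$. The sum of $a_t$ over the first $n$ checks is then at least $A_n/3-O(1)$. Since (13) implies $A_n\to\infty$, this is at least $A_n/4$ for large $n$. The checked outcomes are independent fair tosses. Writing $W_n$ for their centered sum, the error at a large count $2^k$ is at least $W_{2^k}+\gamma'_k2^{k/2}/4$.

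Set $\varphi(2^k)=z_k-\gamma_k'/2$. For $k\in I_j$ we have $g(\varphi(2^k))\ge e^{j/2-1}g(z_k)$, so the sum of these terms diverges. By Lemma 1, almost surely $W_{2^k}>\varphi(2^k)2^{k/2}/2$ for infinitely many $k\in\bigcup_jI_j$. At all large such $k$ the error exceeds $f(2^k)$, and the forecaster fails. □

## 4 Concluding remarks

Calibration and likelihood can both be made non-manipulable at the cost of a category I set, but category does not distinguish between their costs. The width of the excluded band does. Likelihood can work with the band $a_t=1/\sqrt{t\log t}$, while calibration cannot work even with $a_t=c/\sqrt t$. The two calibration thresholds also show what a hurdle can contribute. In Proposition 4 it prevents the forecaster from choosing sides at will, and this is worth a factor of order $\sqrt{\log\log t}$.

Our lower bounds concern the distributions that a test admits, that is, those that clear the hurdle along every realization in their support. Some such requirement is necessary, since otherwise the likelihood test itself could serve as the hurdle. The requirement costs nothing when the hurdle depends only on the forecasts and $\nu$ is a product distribution. In that case, any sequence of forecasts outside the band is produced by a product distribution in $\mathcal D(\nu,a)$. A test that passes the informed forecaster on $\mathcal D(\nu,a)$ must then admit that set.

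The lower bounds also use the fact that the rules are unweighted. Take the weights $v_t=p_t-\nu_t$, and require that $\sum v_t^2=\infty$ and
$$\frac{\sum_{s\le t}v_s(\omega_s-p_s)}{\sum_{s\le t}v_s^2}\to0.$$
By the strong law for martingales, whenever $\sum v_t^2=\infty$ this ratio tends almost surely to $0$ for an informed forecaster, and to $-1$ for any forecaster when the outcomes follow $\nu$. Weighting periods by the size of the disagreement thus reaches the likelihood threshold.

Finally, we have judged each rule separately, by a tolerance that depends only on its count and that a fair coin satisfies. Our results do not cover scores that pool the errors of several rules, or tolerances tuned to the smaller variance of forecasts away from $1/2$. We do not know the exact thresholds for such tests.
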